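\documentclass[12pt,journal,draftcls,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\Ls}{L_\star}
\newcommand{\Ss}{S_\star}
\newcommand{\Us}{U_\star}
\newcommand{\Vs}{V_\star}
\newcommand{\Ps}{P_\star}
\newcommand{\Pis}{\Pi_\star}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cM}{\mathcal M}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Unmixing Low-rank Structure and Random Outliers by GoDec: Global Recovery and Its Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
GO decomposition (GoDec) splits a matrix by alternating a truncated SVD with the selection of the $k$ largest residuals. Its original analysis is local and does not say whether the limit is the decomposition that generated the data. We analyze the unmodified iteration, with exact SVDs and started from $S=0$, on $n\times n$ data $X=\Ls+\Ss+G$. Here $\Ls$ is $\mu$-incoherent with rank $r$ and bounded condition number, and $\Ss$ has i.i.d.\ centered sub-Gaussian values on a random support of any fixed density $\rho\in(0,1)$. Three results hold with high probability. 1) Suppose that $\mu r\leq n^{1/2-\epsilon}/2$, that $k\geq{\rm card}(\Ss)$, and that the expected number of ambiguous entries (the surplus in $k$ plus the outliers too small to stand out) is at most $n^{1-\epsilon}/(\mu r)$. Then GoDec converges linearly to the true decomposition, or to within the noise level under small Gaussian noise. The outliers may exceed $\Ls$ by a factor $\exp(n^c)$, in which case the first SVD is asymptotically orthogonal to the truth. 2) The exponent $1$ in this tolerance is optimal: on a rank-one incoherent instance with $(1-\rho+o(1))n$ ambiguous entries, GoDec permanently loses a row. 3) For Gaussian factors of fixed rank, exact $k$ and no noise, GoDec also removes Gaussian outliers of amplitude up to $n^{1/2-\epsilon}$, although these exceed the tolerance.
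\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{any} data matrices are a superposition of a few shared patterns and a set of gross local deviations. Robust PCA models the patterns by a low-rank matrix and the deviations by a sparse one. Two lines of work explain when they can be separated: 1) convex relaxation recovers both parts under incoherence \cite{CSPW,CLMW}, even when an arbitrary constant fraction of the entries carries errors of random sign \cite{Ganesh}; 2) nonconvex iterations recover them at lower cost when each row and column has a fraction $O(1/(\mu r))$ of errors, or less \cite{AltProj,Yi,AccAltProj}.

An early and particularly simple nonconvex method is the GO decomposition (GoDec) of Zhou and Tao \cite{GoDec,ZT}. It needs only a rank $r$ and a cardinality $k$. It takes the best rank-$r$ approximation of the data, declares the $k$ largest residuals to be outliers, and repeats. Zhou and Tao show that the objective decreases, study local convergence through alternating projections on manifolds, and report accurate recovery on random data. Whether the iteration finds the planted decomposition from its prescribed start is not addressed by that analysis, and we know of no later theorem that settles it. There are three obstacles.

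Firstly, GoDec begins with an SVD of the raw data. The methods of \cite{AltProj,Yi,AccAltProj} remove large entries first, so that their first SVD is informative. The nonconvex sequence used to analyze the convex estimator in \cite{CFMY} is even started at the truth. When the outliers dominate in spectral norm, the leading singular vectors of the data are asymptotically orthogonal to the signal \cite{BGN}. This happens in the $\pm1$ model behind the phase diagrams of \cite{CLMW,ZT}.

Secondly, nothing in GoDec keeps the iterates incoherent. A low-rank matrix that concentrates on discarded entries is invisible to the objective. Tanner, Thompson and Vary \cite{TTV} give small matrices on which the components of GoDec diverge in this way. Leave-one-out arguments establish incoherence for related iterations in matrix completion \cite{DingChen}, but they rely on a spectral gap. The gap can close at the moment when the signal overtakes a spurious component.

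Thirdly, the $k$ outliers are selected from the whole matrix at once. AltProj \cite{AltProj} uses a threshold schedule, depending on $\mu$, that never discards a clean entry, and \cite{Yi} imposes a quota on each row and column. GoDec has neither safeguard and can discard a whole row. Among recent works, Lyu et al.\ \cite{Lyu} study linear rates for an $\ell_0$ alternating scheme, with a bound for random supports that contains a term of order $\sqrt{\rho\mu r}$. Gong, Lai and Ma \cite{Gong} describe the local geometry of the factorized $\ell_1$ objective at the truth.

\subsection{Main Contributions}

We prove a global recovery theorem for GoDec on square matrices with a well-conditioned incoherent low-rank part and centered random outliers (Theorem \ref{T:main}). It allows every fixed corruption rate $\rho\in(0,1)$, values of $\mu r$ almost as large as $\sqrt n$, small dense noise, and outlier amplitudes up to $\exp(n^c)\|\Ls\|$. The error contracts at any rate above $\rho$. The main requirement is that the ambiguous entries be too few to fill a row. The theorem concerns the behavior of this particular algorithm; we do not claim that its instances are out of reach of other methods.

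We then examine the requirement itself. It cannot be dropped for general incoherent matrices, since about one row of ambiguous entries can already cause permanent failure (Theorem \ref{T:fail}). In particular, GoDec is not insensitive to the magnitudes of the outliers in the way that the convex program is. For Gaussian factors of fixed rank, on the other hand, the ambiguous entries spread over the rows, and moderate Gaussian outliers are removed exactly when $k$ is exact and there is no noise (Theorem \ref{T:gauss}).

The proof follows the trajectory through three stages. The main new step is the middle one, where the signal replaces the spurious component. We show that a balance between left and right singular vectors is preserved by the truncated SVD, with no need for a spectral gap. This balance prevents the two components from cancelling.

Section II states the model and the recovery theorem. Section III treats the two cases with many ambiguous entries. Section IV presents the deterministic theorem and the estimates for the first iterate. The proofs are in Appendices I--III.

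We write $\|M\|$ for the spectral norm, $\|M\|_\infty$ for the largest modulus of an entry, $M_i$ for the $i$th row, and $\|M\|_{2,\infty}=\max_i\|M_i\|$. The singular values are $\sigma_i(M)$, and $\circ$ is the entrywise product. An event holds \emph{with high probability} if its probability tends to $1$ as $n\to\infty$.

\section{GO Decomposition: Global Recovery from Random Outliers}

\subsection{The Iteration and the Model}

Let $\cP_r(M)$ be a rank-$r$ truncated SVD of $M$, and let $\cP_\Omega$ keep the entries in $\Omega$. Starting from $S_0=0$, GoDec computes
\begin{equation}\label{E:godec}
L_t=\cP_r(X-S_{t-1}),\qquad S_t=\cP_{\Omega_t}(X-L_t),
\end{equation}
where $\Omega_t$ indexes $k$ entries of $X-L_t$ of largest modulus. Ties may be broken arbitrarily in both steps. This is the iteration called na\"{\i}ve GoDec in \cite{ZT}.

The data are $X=\Ls+\Ss+G\in\mathbb R^{n\times n}$. The matrix $\Ls=\Us\Sigma_\star\Vs^T$ has rank $r$ and satisfies
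\[
\sigma_1(\Ls)\leq\kappa\,\sigma_r(\Ls),\qquad
\|\Us\|_{2,\infty}^2,\ \|\Vs\|_{2,\infty}^2\leq\gamma:=\mu r/n.
\]
Each position belongs to $\Omega$ with probability $\rho$, and $(\Ss)_{ij}=A\,\xi_{ij}1_\Omega(i,j)$. The number $A>0$ is the amplitude, and the $\xi_{ij}$ are copies of a sub-Gaussian variable $\xi$ with mean $0$ and variance $1$. The entries of $G$ are $\mathcal N(0,\varsigma^2)$, with $\varsigma=0$ allowed. All these variables are independent. GoDec is run with rank $r$ and cardinality $k=|\Omega|+k_0$, where $k_0\geq0$. We put $p=1-\rho$.

\subsection{Recovery Guarantee}

\begin{theorem}\label{T:main}
{\rm(\textbf{Global recovery})}. Fix $0<\rho<\lambda<1$, $\kappa\geq1$, $0<\epsilon<1/2$ and the law of $\xi$. Suppose that
\begin{align}
&\theta:=n^\epsilon\left(\frac{\mu r}{\sqrt n}+\frac{\varsigma}{A}\right)\leq\frac12,\label{E:A1}\\
&k_0+\rho n^2\Pr\{|\xi|\leq\theta\}\leq\frac{n^{1-\epsilon}}{\mu r},\label{E:A2}\\
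&A\leq\exp(n^{\epsilon/30})\,\|\Ls\|,\qquad\varsigma\leq\|\Ls\|_F/n.\label{E:A3}
\end{align}
Then with high probability, for all $t\geq1$,
\begin{equation}\label{E:rate}
\|L_t-\Ls\|\leq C\sqrt n\,(A\lambda^t+\varsigma),\qquad
\|S_t-\Ss\|_\infty\leq2\|L_t-\Ls-G\|_\infty,
\end{equation}
where $C$ depends only on the fixed parameters. In particular, if $G=0$ then $(L_t,S_t)$ converges linearly to $(\Ls,\Ss)$.
\end{theorem}

The proof is in Appendix III.

The left side of (\ref{E:A2}) is what we call the expected number of \emph{ambiguous entries}. For $\xi=\pm1$ it equals $k_0$. The theorem therefore covers the $\pm1$ model of \cite{CLMW,ZT}, where $A=1$ and $\|\Ls\|\approx1$, at every fixed corruption rate and every rank up to $n^{1/2-\epsilon}$. If $\mu r$ is bounded and $k_0=\varsigma=0$, then (\ref{E:A2}) holds for small $\epsilon$ whenever $\Pr\{|\xi|\leq x\}=O(x^\beta)$ with $\beta>2$. Under noise, the eventual Frobenius error is $O(\varsigma\sqrt{nr})$. This is the order that the truncated SVD attains when there are no outliers.

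We do not know whether the bound on $A$ is necessary. The theorem does not reach the ranks proportional to $n$ used in the experiments of \cite{ZT}, and it does not cover the randomized approximation of the SVD proposed there.

\section{Two Regimes with Many Ambiguous Entries}

\subsection{Failure at the Scale of One Row}

\begin{theorem}\label{T:fail}
{\rm(\textbf{Loss of a row})}. Fix $0<\rho<1$ and $0<\alpha<1/4$. There are a rank-one $\Ls$ with $\mu\leq n^{2\alpha}$ and an amplitude $A\leq\|\Ls\|$ with the following property. For $\xi=\pm1$, $G=0$ and $k_0=\lceil pn+n^{2/3}\rceil$, with high probability
\[
\sup_{t\geq1}\|(L_t)_1\|=o\big(\|(\Ls)_1\|\big).
\]
The same holds if $k_0$ further nonzero entries of modulus at most $n^{-10}$ are added to $\Ss$, anywhere outside $\Omega$, so that $k$ is the exact cardinality.
\end{theorem}

The proof is in Appendix III.

On the first of these instances, Theorem \ref{T:main} gives exact recovery for $k_0\leq n^{1-2\alpha-\epsilon}$. Since $\alpha$ and $\epsilon$ can be arbitrarily small, the exponent $1$ in (\ref{E:A2}) cannot be increased.

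\subsection{Success for Gaussian Factors and Gaussian Outliers}

The synthetic tests of GoDec in \cite{ZT} use Gaussian outliers. At least order $n^{3/2}$ of them are ambiguous, so (\ref{E:A2}) fails. For Gaussian factors, however, the largest errors do not accumulate in any one row.

\begin{theorem}\label{T:gauss}
{\rm(\textbf{Gaussian model})}. Fix $r$, $0<\rho<\lambda<1$ and $\epsilon>0$. Let $\Ls=B_1B_2^T$, where $B_1,B_2$ are $n\times r$ standard Gaussian matrices independent of each other and of $\Ss$. Let $\xi\sim\mathcal N(0,1)$, $A\leq n^{1/2-\epsilon}$, $G=0$ and $k_0=0$. Then with high probability (\ref{E:rate}) holds for all $t\geq1$.
\end{theorem}

The proof is in Appendix III.

\section{Three Stages of GoDec}

The iteration commutes with scaling, so from now on $\|\Ls\|=1$ unless stated otherwise. Write
\[
L_t=U_t\Sigma_tV_t^T,\qquad E_t=L_t-\Ls,\qquad\Ps=\Us\Us^T,\qquad\Pis=\Vs\Vs^T.
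\]

\subsection{A Deterministic Convergence Theorem}

Let $W_{ij}=1_\Omega(i,j)-\rho$. If $\Omega_t=\Omega$ and $G=0$, then $X-S_t=\Ls+\rho E_t+W\circ E_t$. We study the more general recursion
\begin{equation}\label{E:rec}
L_{t+1}=\cP_r(Z_t),\qquad Z_t=p\Ls+\rho L_t+N_t,\qquad N_t=W\circ E_t+H_t+G_t.
\end{equation}
The matrices $H_t$ and $G_t$ account for misclassified entries and for noise. They may depend on the trajectory in any way.

Let $D_i$ and $D^j$ be the diagonal matrices formed from row $i$ and column $j$ of $W$. We call a pair $(U,V)$ \emph{$\delta$-mixing} if $\|V^TD_iV\|\leq\delta$ and $\|U^TD^jU\|\leq\delta$ for all $i,j$. Given a parameter $g$, define
\[
\|M\|_{\rm rc}=\max\{\|M\|_{2,\infty},\|M^T\|_{2,\infty}\},\qquad
\tn{M}=\|M\|+\|M\|_{\rm rc}/\sqrt g.
\]
All objects depend on $n$. We assume the following, with $\delta\to0$.
\begin{itemize}
\item[(D1)] $\sigma_r(\Ls)\geq1/\kappa$, the rows of $\Us,\Vs$ have norm at most $\sqrt g$, and $\max\{g\sqrt n,\sqrt g\}\leq\delta$.
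\item[(D2)] $\|W\|_\infty\leq1$, $\|W\|=O(\sqrt n)$, and $(\Us,\Vs)$ is $\delta$-mixing.
\item[(D3)] $H_t$ has at most $\delta^2/g$ nonzero entries, and $\|H_t\|_\infty\leq\|E_t\|_\infty$.
\item[(D4)] $\|G_t\|\leq h\leq\sqrt g$, and $\|G_t\Vs\|_{2,\infty},\|G_t^T\Us\|_{2,\infty}\leq\sqrt g\,h_1$ with $h_1\leq1$.
\end{itemize}

\begin{theorem}\label{T:det}
{\rm(\textbf{Deterministic convergence})}. Fix $0<\rho<\lambda<1$ and $\kappa$. There is $c_0=c_0(\rho,\lambda,\kappa)\in(0,1)$ for which the following holds. Assume (\ref{E:rec}), (D1)--(D4), and one of three starting conditions:
\begin{itemize}
\item[(I)] $a:=\|L_1\|\geq16$, $\delta\log^2a\to0$, $\sigma_r(L_1)\geq a/2$, $\tn{L_1}=O(a)$, $(U_1,V_1)$ is $\delta$-mixing, and $\|\Us^TU_1\|+\|\Vs^TV_1\|\to0$;
\item[(II)] $\tn{L_1}=O(1)$, $1/\sigma_r(L_1)=O(1)$, and $\|\Us^TU_1-\Vs^TV_1\|\to0$; here we set $a=1$;
\item[(III)] $\|E_1\|\leq a\leq c_0$ and $\tn{E_1}=O(a)$.
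\end{itemize}
Then for large $n$, uniformly in $t\geq1$,
\[
\|E_t\|=O\big(a\lambda^t+h+g\sqrt n\,h_1\big),\qquad
\|E_t\|_\infty=O\big(g(a\lambda^t+h+h_1)\big).
\]
\end{theorem}

The proof is in Appendix I.

The three conditions describe successive stages. Under (I), a spurious component shrinks by about $\rho$ per step and stays delocalized. Under (II), the signal replaces it in a bounded number of steps. Under (III), the iteration contracts locally. The bounds at time $t$ require (\ref{E:rec}), (D3) and (D4) only at earlier times, because a finite trajectory can be continued with $H=G=0$. This lets us apply the theorem inside an induction on $t$.

\subsection{The First Iterate}

Let $\Xi=\Ss+G$ and $b=\sqrt{n(\rho A^2+\varsigma^2)}$, so that $\|\Xi\|\approx2b$. Both lemmas concern $L_1=\cP_r(X)$ in the model of Section II, with $\mu r\leq n^{1/2-\epsilon}$.

\begin{lemma}\label{L:weak}
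{\rm(\textbf{Weak outliers})}. There is a constant $c_1>0$ such that, if $b\leq c_1$, then with high probability $\|\Xi\|\leq3b$, $\|E_1\|\leq6b$, $\|E_1\|_{\rm rc}=O(b\sqrt{\gamma\log n})$, and
\[
\|\Xi\Vs\|_{2,\infty}=O(b\sqrt{\gamma\log n}),\qquad
\|\Xi(I-\Pis)V_1\|_{2,\infty}=O(b^2\sqrt{\gamma\log n}).
\]
The transposed estimates hold as well.
\end{lemma}

\begin{lemma}\label{L:strong}
{\rm(\textbf{Strong outliers})}. Fix any $c_1>0$. If $b\geq c_1$, then with high probability:
\begin{itemize}
\item[(i)] $\sigma_r(X)\geq(2-o(1))b$ and $\|X\|\leq1+(2+o(1))b$;
\item[(ii)] $\|U_1\|_{2,\infty}^2,\|V_1\|_{2,\infty}^2\leq n^{\epsilon/4}\gamma$;
\item[(iii)] $(U_1,V_1)$ is $n^{-1/20}$-mixing;
\item[(iv)] $\|\Us^TU_1-\Vs^TV_1\|=o(1)$, and if $b\geq2$ then also $\|\Us^TU_1\|+\|\Vs^TV_1\|=o(1)$.
\end{itemize}
\end{lemma}

Both proofs are in Appendix II.

Part (iii) needs care because $L_1$ is computed from the outliers and so depends on $W$. The first assertion of (iv) holds on both sides of the spectral transition and at the transition itself.

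\section*{Appendix I: Analysis of the Iteration}

We use Schur's bound for entrywise products, in the way it is used for matrix completion in \cite{BJ}. It follows from the Cauchy--Schwarz inequality after expanding $Y_1Y_2^T$ by columns.

\begin{proposition}\label{P:schur}
For matrices of compatible sizes, $\|M\circ(Y_1Y_2^T)\|\leq\|M\|\,\|Y_1\|_{2,\infty}\|Y_2\|_{2,\infty}$.
\end{proposition}

\subsection*{A. Estimates for one step}

Define
\begin{align*}
&R_t=\|E_t\|_{\rm rc}/\sqrt g,\qquad \chi_t=\tn{L_t}/\sigma_r(L_t)\geq1,\\
&q_t=\max_{i,j}\big\{\|V_t^TD_iV_{t+1}\|,\ \|U_t^TD^jU_{t+1}\|\big\},\\
&w_t=\max\big\{\|G_tV_{t+1}\|_{2,\infty},\ \|G_t^TU_{t+1}\|_{2,\infty}\big\}/\sqrt g.
\end{align*}
By (D2) and (D4), $q_t\leq1$ and $w_t\leq1$.

\begin{lemma}\label{L:step}
If $L_t$ has rank $r$, then
\begin{align}
&\|E_t\|_\infty\leq2\chi_tg\tn{E_t},\qquad
\|N_t\|\leq h+O\big(\chi_tg\sqrt n\,\tn{E_t}\big),\label{E:inf}\\
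&R_{t+1}\leq(\rho+q_t)R_t+\min\{1,\|E_t\|\}+\min\{1,\|E_{t+1}\|\}+2\chi_t\delta\tn{E_t}+w_t.\label{E:row}
\end{align}
Without any rank assumption, for all $j\geq0$,
\begin{equation}\label{E:op}
\|E_{t+j}\|\leq(j+1)\rho^j\|E_t\|+\sum_{u=0}^{j-1}(j-u+1)\rho^{j-1-u}\|N_{t+u}\|.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Drop the index $t$, mark time $t+1$ by a prime, and put $\Pi=VV^T$. Since $E(I-\Pi)=-\Ls(I-\Pi)$, we have
\[
E=(EV)V^T+\Us\big[(I-\Pi)E^T\Us\big]^T.
\]
From $V=L^TU\Sigma^{-1}$ we get $\|V\|_{2,\infty}\leq\chi\sqrt g$. In each of the two terms, the product of the largest row norms of the factors is therefore at most $\chi g\tn E$. This bounds $\|E\|_\infty$, and Proposition \ref{P:schur} bounds $\|W\circ E\|$. By (D3) and $g\geq1/n$,
\[
\|H\|_F\leq2\chi\delta\sqrt g\,\tn E\leq2\chi g\sqrt n\,\tn E.
\]
This proves (\ref{E:inf}).

Next, $L'=Z\Pi'$ gives
\[
E_i'=(\rho E_i+E_iD_i+H_i+G_i)\Pi'-(\Ls)_i(I-\Pi').
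\]
We have $\|(\Ls)_i(I-\Pi)\|\leq\sqrt g\min\{1,\|E\|\}$, and likewise with primes. Splitting $E_i=E_i\Pi-(\Ls)_i(I-\Pi)$ yields
\[
\|E_iD_iV'\|\leq q\|E_i\|+\sqrt g\min\{1,\|E\|\}.
\]
Columns are treated in the same way, using $L'=U'U'^TZ$. This proves (\ref{E:row}).

Finally, let $\nu=\|(I-\Ps)L\|\leq\|E\|$. Both $\nu'$ and $\|Z-L'\|=\sigma_{r+1}(Z)$ are at most $\|(I-\Ps)Z\|\leq\rho\nu+\|N\|$. Since $E'=\rho E+N-(Z-L')$, we obtain
\[
\nu'\leq\rho\nu+\|N\|,\qquad\|E'\|\leq\rho\|E\|+\rho\nu+2\|N\|.
\]
Iterating this triangular system gives (\ref{E:op}).
\end{IEEEproof}

Inequality (\ref{E:op}) gives convergence from any start as long as $N_t$ is small relative to the error. By (\ref{E:inf}), it remains to control the row norms and to keep $\chi_t$ bounded.

\subsection*{B. Proof of Theorem \ref{T:det}}

\begin{IEEEproof}
We prove the conclusion under (III). We then show that (II) leads to (III), and that (I) leads to (II).

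\emph{Condition (III): local contraction.} Put $f_u=a\lambda^u+h$. We show by induction that
\[
\tn{E_u}\leq M(f_u+h_1),\qquad\|E_u\|\leq1/(2\kappa),
\]
for a large constant $M$. Suppose that this holds for $u\leq t$. In this paragraph $O(\cdot)$ may depend on $M$. For $u\leq t$ we have $\sigma_r(L_u)\geq1/(2\kappa)$ and $\chi_u=O(1)$. For large $n$, (\ref{E:inf}) gives $\|N_u\|\leq2f_u+O(g\sqrt n\,h_1)$. By (\ref{E:op}),
\begin{equation}\label{E:loc}
\|E_u\|\leq C_1f_u+O(g\sqrt n\,h_1)\qquad(u\leq t+1),
\end{equation}
where $C_1$ depends only on $\rho$ and $\lambda$.

The right side of (\ref{E:loc}) is at most $C_1c_0+o(1)$. Choose $c_0$ so that this is below $(\lambda-\rho)/(20\kappa)$. For $u\leq t+1$ we then have
\[
\|(I-\Pis)V_u\|=\|(I-\Pis)E_u^TU_u\Sigma_u^{-1}\|\leq2\kappa\|E_u\|,
\]
and the same bound holds for $(I-\Ps)U_u$. By (D2) and (D4), for $u\leq t$,
\[
q_u\leq\delta+2\kappa(\|E_u\|+\|E_{u+1}\|)\leq\frac{\lambda-\rho}{4},\qquad
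w_u\leq h_1+2\kappa\|E_{u+1}\|.
\]
For large $n$, (\ref{E:row}) becomes
\[
R_{u+1}\leq\frac{\rho+\lambda}{2}R_u+C_2(f_u+h_1),
\]
with $C_2$ independent of $M$. Since $R_1=O(a)$, this and (\ref{E:loc}) bound $\tn{E_{t+1}}$ by $f_{t+1}+h_1$ times a constant independent of $M$. The induction closes for large $M$. The conclusions follow from (\ref{E:loc}) and (\ref{E:inf}).

\emph{Condition (II): the signal takes over.} We claim that if $L=L_t$ satisfies (II), then so does $L'=L_{t+1}$, with new constants. By (\ref{E:inf}), $\|N\|=o(1)$. Since $\Us^TU=\Vs^TV+o(1)$ in spectral norm,
\[
\Us^TZ\Vs=p\Sigma_\star+\rho(\Vs^TV)\Sigma(\Vs^TV)^T+o(1).
\]
The second term is positive semidefinite, so $\sigma_r(L')=\sigma_r(Z)\geq p/\kappa-o(1)$. Inequality (\ref{E:row}) gives $\tn{L'}=O(1)$.

For the third requirement we use an approximately balanced factorization, a notion familiar from factored gradient methods \cite{Tu}. Put
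\[
\Phi=\big[\sqrt p\,\Us\Sigma_\star^{1/2},\ \sqrt\rho\,U\Sigma^{1/2}\big],\qquad
\Psi=\big[\sqrt p\,\Vs\Sigma_\star^{1/2},\ \sqrt\rho\,V\Sigma^{1/2}\big].
\]
Then $Z=\Phi\Psi^T+o(1)$ and $\Phi^T\Phi=\Psi^T\Psi+o(1)$. The identities $ZV'=U'\Sigma'$ and $Z^TU'=V'\Sigma'$ give
\[
\Phi^TU'\Sigma'=\Phi^T\Phi\,\Psi^TV'+o(1),\qquad
\Psi^TV'\Sigma'=\Phi^T\Phi\,\Phi^TU'+o(1).
\]
Thus $Y=\Phi^TU'-\Psi^TV'$ satisfies $Y\Sigma'+\Phi^T\Phi Y=\Delta$ with $\|\Delta\|=o(1)$. Hence
\[
\|Y\|=\left\|\int_0^\infty e^{-s\Phi^T\Phi}\Delta\,e^{-s\Sigma'}ds\right\|\leq\frac{\|\Delta\|}{\sigma_r(L')}=o(1).
\]
The first block of $Y$ is $\sqrt p\,\Sigma_\star^{1/2}(\Us^TU'-\Vs^TV')$, which proves the claim.

Consequently $\|N_t\|=o(1)$ for any fixed number of steps. By (\ref{E:op}), $\|E_{1+j}\|\leq(j+1)\rho^j\|E_1\|+o(1)\leq c_0$ for a suitable constant $j$. At that time (III) holds with $a=c_0$. Until then $\|E_t\|=O(1)$ and $\|E_t\|_\infty=O(g)$.

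\emph{Condition (I): decay of the spurious component.} Let $\ell_u=\rho^{u-1}a$, and let $T$ be the last time with $\ell_T\geq16$. Then
\[
T^2\delta\to0,\qquad\sum_{u\leq T}p/\ell_u\leq1/16.
\]
We show by induction that, for $u\leq T$ and a large constant $M$,
\begin{equation}\label{E:junk}
\ell_u/4\leq\sigma_r(L_u)\leq\|L_u\|\leq2\ell_u,\qquad R_u\leq M\ell_u.
\end{equation}
Suppose that this holds for $u\leq t<T$. Then $\chi_u=O(1)$ and $\|N_u\|=O(\delta\ell_u)$ for $u\leq t$, with constants depending on $M$. For $i\leq r$, Weyl's inequality gives
\[
\left|\frac{\sigma_i(L_{t+1})}{\ell_{t+1}}-\frac{\sigma_i(L_1)}{a}\right|
\leq\sum_{u\leq t}\frac{p+\|N_u\|}{\ell_{u+1}}\leq\frac1{16}+o(1).
\]
This is the first part of (\ref{E:junk}) at time $t+1$.

Let $d_u=\|L_u(I-V_1V_1^T)\|$. Since $L_{u+1}=U_{u+1}U_{u+1}^TZ_u$, we have $d_{u+1}\leq\rho d_u+p+\|N_u\|$. So $d_u\leq1+O(T\delta\ell_u)$, and
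\[
\|(I-V_1V_1^T)V_u\|\leq4/\ell_u+O(T\delta)\qquad(u\leq t+1).
\]
The same holds for the left singular vectors. As $(U_1,V_1)$ is $\delta$-mixing, $q_u\leq8/\ell_{u+1}+O(T\delta)$, and hence $\sum_{u\leq t}q_u\leq1/p$ for large $n$. By (\ref{E:row}), $R_{u+1}\leq(\rho+q_u)R_u+3+O(\delta\ell_u)$. Therefore
\[
\frac{R_{t+1}}{\ell_{t+1}}\leq e^{1/(p\rho)}\left(\frac{R_1}{a}+\frac{3}{16p}+o(1)\right).
\]
This closes the induction for large $M$.

It remains to check the overlap with the signal. Let $y_u=\max\{\|\Us^TL_u\|,\|L_u\Vs\|\}$. By (\ref{E:junk}), $\|\Us^TU_u\|$ and $\|\Vs^TV_u\|$ are at most $4y_u/\ell_u$. We have
\[
\Us^TL_{u+1}=(p\Sigma_\star\Vs^T+\rho\Us^TL_u+\Us^TN_u)V_{u+1}V_{u+1}^T,
\]
and an analogous identity for $L_{u+1}\Vs$. They give
\[
(1-4p/\ell_{u+1})\,y_{u+1}\leq\rho y_u+\|N_u\|\qquad(u<T).
\]
The product of the factors $1-4p/\ell_{u+1}$ is at least $3/4$. Thus $y_T/\ell_T\leq2y_1/a+O(T\delta)=o(1)$.

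Since $16\leq\ell_T<16/\rho$, condition (II) holds at time $T$. Before that time, (\ref{E:junk}) and (\ref{E:inf}) give $\|E_t\|=O(\ell_t)$ and $\|E_t\|_\infty=O(g\ell_t)$. After it, the bounds from (II) apply, and $\lambda^{t-T}=O(a\lambda^t)$.
\end{IEEEproof}

\section*{Appendix II: Analysis of the First Iterate}

A bound holds \emph{with overwhelming probability} if, for each fixed $D$, it holds with probability at least $1-n^{-D}$ for large $n$, with constants depending on $D$. We use two known results.

\begin{proposition}\label{P:conc}
{\rm(\textbf{Concentration} \cite{RV,Tropp})}. The following hold with overwhelming probability.
\begin{itemize}
\item[(a)] If $x\in\mathbb R^n$ has independent centered coordinates of variance $1$ and bounded sub-Gaussian norm, then for a fixed matrix $B$,
\[
|x^TBx-\tr B|=O(\|B\|_F\log n),\qquad\|x^TB\|=O(\|B\|_F\sqrt{\log n}).
\]
\item[(b)] Let $y_l$ be fixed vectors in dimension at most $n^2$, with $\sum_ly_ly_l^T\preceq I$ and $\|y_l\|^2\leq\beta\leq1/\log n$. If the $x_l$ are independent and centered with $|x_l|\leq1$, then $\|\sum_lx_ly_ly_l^T\|=O(\sqrt{\beta\log n})$.
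\end{itemize}
\end{proposition}

For a matrix $M$, let $\cR_M(z)=\left(\left[\begin{smallmatrix}0&M\\M^T&0\end{smallmatrix}\right]-z\right)^{-1}$. Let $m=m(z)$ be the root of $m^2+zm+1=0$ in the upper half-plane. It satisfies $|m|\leq1$, and ${\rm Re}\,m\leq0$ when ${\rm Re}\,z\geq0$.

\begin{proposition}\label{P:law}
{\rm(\textbf{Isotropic local law and rigidity} \cite{BEKYY,KY})}. Let $\sqrt n\,\Xi$ be an $n\times n$ matrix with i.i.d.\ centered entries of variance $1$ and bounded sub-Gaussian norm. Fix $K,\tau,\tau'>0$ and deterministic unit vectors $x,y$. With overwhelming probability,
\[
|x^T\cR_\Xi(z)y-m(z)x^Ty|\leq n^{\tau'}(n\im z)^{-1/2}
\]
for all $z$ with $1\leq{\rm Re}\,z\leq K$ and $n^{-1+\tau}\leq\im z\leq1$. Moreover, for $\zeta$ of order $n^{-1/8}$, with overwhelming probability $\|\Xi\|\leq2+\zeta$ and the number of singular values above $2-\zeta$ is of order $n\zeta^{3/2}$.
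\end{proposition}

\subsection*{A. Proof of Lemma \ref{L:weak}}

This is a standard leave-one-out argument, as in \cite{AFWZ}.

\begin{IEEEproof}
Proposition \ref{P:law} gives $\|\Xi\|\leq3b$, so $\|E_1\|\leq2\|\Xi\|\leq6b$. Proposition \ref{P:conc}(a) bounds $\|\Xi_i\Vs\|$, since $r/n\leq\gamma$.

Let $\widehat V$ contain the top $r$ right singular vectors of $X-e_i\Xi_i$. It is independent of $\Xi_i$, and $\|(I-\Pis)\widehat V\|=O(b)$. Hence
\[
\|\Xi_i(I-\Pis)\widehat V\|=O(b^2\sqrt{\gamma\log n}).
\]
For small $c_1$, we have $\sigma_r(X)-\sigma_{r+1}(X-e_i\Xi_i)\geq1/(2\kappa)$. Wedin's $\sin\Theta$ theorem, with the residuals $e_i\Xi_iV_1$ and $\Xi_i^T(U_1)_i$, gives
\[
\|(I-\widehat V\widehat V^T)V_1\|=O\big(\|\Xi_iV_1\|+b\|(U_1)_i\|\big)=O\big(\|\Xi_iV_1\|+b\sqrt\gamma\big).
\]
The last step uses $(U_1)_i=X_iV_1\Sigma_1^{-1}$. Thus $x=\|\Xi_i(I-\Pis)V_1\|$ satisfies
\[
x\leq O(b^2\sqrt{\gamma\log n})+O(b)\big(\|\Xi_i\Vs\|+x+b\sqrt\gamma\big).
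\]
For small $c_1$ the term $O(b)x$ is absorbed on the left. Finally, $\|(E_1)_i\|\leq\|\Xi_iV_1\|+\sqrt\gamma\|E_1\|$. A union bound over the rows and columns completes the proof.
\end{IEEEproof}

\subsection*{B. Proof of Lemma \ref{L:strong}}

\begin{IEEEproof}
In this proof we divide $X$, $\Ls$ and $\Xi$ by $b$. Then Proposition \ref{P:law} applies to $\Xi$, and $\|\Ls\|\leq K:=1/c_1$. Put $\zeta=n^{-1/8}$.

\emph{Part (i).} By interlacing and rigidity, $\sigma_r(X)\geq\sigma_{2r}(\Xi)\geq2-\zeta$ and $\|X\|\leq\|\Ls\|+2+\zeta$. Let $n_s$ count the singular values of $X$ that are at least $s$. In the same way, $n_{2-2\zeta}=O(n\zeta)$.

\emph{Part (ii).} Let $\eta=n^{\epsilon/8}\gamma$. We prove a stronger bound by the usual Schur complement method: with overwhelming probability, the left singular vectors $u_l$ of $X$ satisfy
\begin{equation}\label{E:deloc}
\sum_{l:\,\sigma_l(X)\geq s}u_l(i)^2=O\big((\eta+n_s/n)\log^2n\big)
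\end{equation}
for all $i$ and all $s\in[3/2,K+3]$. By transposition, so do the right singular vectors.

Let $z=x+{\rm i}\eta$ with $1\leq x\leq K+4$. Let $\widehat X$ be $X$ with row $i$ set to zero, and let $B$ be the lower right $n\times n$ block of $\cR_{\widehat X}(z)$. Then $B$ is independent of $\Xi_i$, and
\[
\cR_X(z)_{ii}=-\big(z+X_iBX_i^T\big)^{-1}.
\]
We have $\tr B=\frac12\tr\cR_{\widehat X}$, and $\widehat X-\Xi$ has rank at most $r+1$. Interlacing and Proposition \ref{P:law} give
\[
\frac1n\tr B=m+o(1)+O\Big(\frac{r}{n\eta}\Big)=m+o(1).
\]
This has two consequences. Each subinterval of $[1,K+4]$ of length $\eta$ contains $O(n\eta)$ singular values of $\widehat X$, and hence of $X$. Also, $\|B\|_F^2\leq\eta^{-1}\tr\im B=O(n/\eta)$.

Proposition \ref{P:conc}(a) now gives $\Xi_iB\Xi_i^T=m+o(1)$. Since $\|B\|\leq1/\eta$, $\|(\Ls)_i\|\leq K\sqrt\gamma$ and $\gamma\geq1/n$, the other terms of $X_iBX_i^T$ are $O(\gamma\log n/\eta)=o(1)$. As $|z+m|=1/|m|\geq1$, we obtain $|\cR_X(z)_{ii}|\leq2$. The matrix $\im B$ is positive semidefinite, so Proposition \ref{P:conc}(a) also yields
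\begin{align*}
\im\cR_X(z)_{ii}&=|\cR_X(z)_{ii}|^2\big(\eta+X_i(\im B)X_i^T\big)\\
&=O\Big(\eta+\frac{\log n}{n}\tr\im B+(\Ls)_i(\im B)(\Ls)_i^T\Big).
\end{align*}
By a polynomially fine net, these bounds hold for all $x$ simultaneously.

Integrate over $x\in[s,K+4]$. The integral of the left side is at least a constant times the left side of (\ref{E:deloc}). The last term on the right integrates to at most $\pi K^2\gamma$. The integral of $\tr\im B$ is at most
\[
\pi n_s+\sum_{l:\,\sigma_l(\widehat X)<s}\min\Big\{\pi,\frac{\eta}{s-\sigma_l(\widehat X)}\Big\}=O(n_s+n\eta\log n),
\]
by the bound on the number of singular values in short intervals. This proves (\ref{E:deloc}). For $s=\sigma_r(X)$ we have $n_s=O(n\eta)$, including ties, and (ii) follows.

\emph{Part (iii).} Let $X'$ be obtained by resampling row $i$ of $\Xi$, including its support. Then $X'$ has the law of $X$ and is independent of $D_i$. Let $\Pi^\sharp$ project onto the right singular vectors of $X'$ with singular values at least $2-2\zeta$. By (\ref{E:deloc}), its diagonal entries are $O(\zeta\log^2n)$. Conditioning on $X'$ and using Proposition \ref{P:conc}(b), we get
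\[
\|\Pi^\sharp D_i\Pi^\sharp\|=O(n^{-1/16}\log^{3/2}n).
\]
Next,
\[
V_1\Sigma_1^2-X'^TX'V_1=X_i^T(X_iV_1)-(X'_i)^T(X_i'V_1).
\]
By (ii), $\|X_iV_1\|=\|(U_1)_i\Sigma_1\|=O(n^{-1/4})$. The same bound holds for $X_i'V_1$ by Proposition \ref{P:conc}(a), because $X_i'$ is independent of $V_1$.

Multiply the identity by $I-\Pi^\sharp$. This gives a Sylvester equation for $(I-\Pi^\sharp)V_1$. One coefficient has spectrum above $(2-\zeta)^2$, and the other has spectrum below $(2-2\zeta)^2$. Hence $\|(I-\Pi^\sharp)V_1\|=O(n^{-1/4}/\zeta)=O(n^{-1/8})$. It follows that $\|V_1^TD_iV_1\|\leq n^{-1/20}$. A union bound and transposition give (iii).

\emph{Part (iv).} Define
\[
Q_\pm=\frac1{\sqrt2}\begin{bmatrix}\Us\\ \pm\Vs\end{bmatrix},\qquad
Q=[Q_+,Q_-],\qquad\Lambda={\rm diag}(\Sigma_\star,-\Sigma_\star).
\]
Now let $\eta\in(0,1)$ be a constant, and let $z=x+{\rm i}\eta$ with $x\in J=[2-\eta,K+4]$. Put $M=Q^T\cR_\Xi Q$ and $M_X=Q^T\cR_XQ$. Proposition \ref{P:law}, applied to each entry, gives $\|M-mI\|=O(rn^{\tau'-1/2})=o(1)$ for $\tau'<\epsilon$.

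The resolvent identity reads $(I+M\Lambda)M_X=M$. We have $\|M_X\|\leq1/\eta$, and $|1+ms|\geq\im m$ for every real $s$. Therefore
\[
M_X=m(I+m\Lambda)^{-1}+o(1)
\]
uniformly on $J$. For $s\geq0$ we have $|1-ms|\geq1$, so the imaginary part of $m/(1-ms)$ is at most $\im m$. Hence $\|Q_-^T(\im\cR_X)Q_-\|\leq\im m+o(1)$.

By (i), the top $r$ singular values of $X$ lie in $J$. For $s\in J$, $\int_J\eta/((s-x)^2+\eta^2)\,dx\geq\pi/4$. The spectral theorem thus gives
\[
\frac14\|\Us^TU_1-\Vs^TV_1\|^2
=\left\|Q_-^T\frac1{\sqrt2}\begin{bmatrix}U_1\\V_1\end{bmatrix}\right\|^2
\leq\frac4\pi\int_J\im m(x+{\rm i}\eta)\,dx+o(1).
\]
The integral tends to $0$ with $\eta$, because the semicircle law has no mass above $2$. This proves the first assertion.

If $b\geq2$, then $\|\Sigma_\star\|\leq1/2$ after rescaling, and $|1+ms|\geq1/2$ for $0\leq s\leq1/2$. The same argument applied to $Q_+$ gives $\|\Us^TU_1+\Vs^TV_1\|=o(1)$. This proves the second assertion.
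\end{IEEEproof}

\section*{Appendix III: Recovery and Failure of GoDec}

\subsection*{A. Misclassified entries}

Call the positions in $\Omega_t\setminus\Omega$ \emph{false}, and those in $\Omega\setminus\Omega_t$ \emph{missed}. There are $k_0$ more false positions than missed ones. At a false position, the residual $X-L_t$ equals $G-E_t$. At a missed position, its modulus is no larger than at any false position. Therefore
\begin{equation}\label{E:miss}
\begin{aligned}
|(X-L_t)_{ij}|&\leq\|E_t-G\|_\infty&&\text{at false and missed positions},\\
|(\Ss)_{ij}|&\leq2\|E_t-G\|_\infty&&\text{at missed positions}.
\end{aligned}
\end{equation}
On $\Omega_t$ we have $S_t-\Ss=G-E_t$. Together with (\ref{E:miss}), this proves the second bound in (\ref{E:rate}). Comparing entries also gives
\begin{equation}\label{E:exact}
X-S_t=\Ls+\rho E_t+W\circ E_t+\cP_{\Omega^c}(G)+\Delta_t,
\end{equation}
where $\Delta_t$ equals $\pm(X-L_t)$ at false and missed positions and is zero elsewhere.

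With high probability, $\|W\|=O(\sqrt n)$ by Proposition \ref{P:law}, and $(\Us,\Vs)$ is $O(\sqrt{\gamma\log n})$-mixing by Proposition \ref{P:conc}(b). This verifies (D2) in each application below.

\subsection*{B. Proof of Theorem \ref{T:main}}

\begin{IEEEproof}
Put
\[
g=n^{\epsilon/4}\gamma,\qquad\delta=n^{-\epsilon/10},\qquad s=5n^{1-\epsilon}/(\mu r).
\]
By (\ref{E:A1}), condition (D1) holds, $sg\leq\delta^2$, and $b=O(A\sqrt n)$. Take $c_1$ as in Lemma \ref{L:weak}, decreased so that $6c_1\leq c_0$. With high probability one of the starting conditions holds, with $a=O(b)$:
\begin{itemize}
\item If $b\leq c_1$, Lemma \ref{L:weak} gives (III) with $a=6b$.
\item If $b>c_1$ and $\|L_1\|<16$, Lemma \ref{L:strong} gives (II).
\item If $\|L_1\|\geq16$, then $b\geq7$, and Lemma \ref{L:strong} gives (I). Here $\delta\log^2a\to0$ by (\ref{E:A3}).
\end{itemize}

By (\ref{E:A2}) and Chernoff's bound, with high probability at most $2s/5$ outliers have modulus at most $\theta A$. By Propositions \ref{P:conc} and \ref{P:law}, with high probability $\|G\|_\infty=O(\varsigma\sqrt{\log n})$ and $\|\cP_{\Omega^c}G\|=O(\varsigma\sqrt n)$. In addition, the rows of $(\cP_{\Omega^c}G)\Vs$ and $(\cP_{\Omega^c}G)^T\Us$ have norm $O(\varsigma\sqrt{r\log n})$. For a large constant $C'$, set
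\[
h=C'\varsigma\sqrt n,\qquad h_1=\min\Big\{1,\ C'\varsigma\sqrt{(r+s)\log n/g}\Big\}.
\]
By (\ref{E:A3}), $h\leq C'\sqrt{r/n}\leq\sqrt g$. Since $g\sqrt n$, $rg$ and $sg$ are all $O(n^{-3\epsilon/4})$, we also have $g(h+h_1)=o(\varsigma)$.

We show by induction that GoDec satisfies (\ref{E:rec}), (D3) and (D4). Suppose that it does at all times before $t$. Theorem \ref{T:det} gives
\[
\|E_t-G\|_\infty=O\big(gA\sqrt n+\varsigma\sqrt{\log n}\big)=o(\theta A).
\]
By (\ref{E:miss}), at most $2s/5$ positions are missed. So $\Delta_t$ has at most $4s/5+k_0\leq s$ nonzero entries.

Using (\ref{E:miss}) again, split $\Delta_t=H_t+H_t'$ on the same support, with $\|H_t\|_\infty\leq\|E_t\|_\infty$ and $\|H_t'\|_\infty\leq\|G\|_\infty$. Then $H_t$ satisfies (D3). Since $\|H_t'\|_F=O(\varsigma\sqrt{s\log n})$, the matrix $G_t=\cP_{\Omega^c}G+H_t'$ satisfies (D4). By (\ref{E:exact}), this closes the induction.

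Theorem \ref{T:det} now gives $\|E_t\|=O(b\lambda^t+h+g\sqrt n\,h_1)$ for all $t$, which is the first bound in (\ref{E:rate}).
\end{IEEEproof}

\subsection*{C. Proof of Theorem \ref{T:fail}}

\begin{IEEEproof}
Let $u=(0,1,\dots,1)^T/\sqrt{n-1}$ and $v=(1,\dots,1)^T/\sqrt n$. Put
\[
L_\circ=uv^T,\qquad\Ls=L_\circ+n^{\alpha-1/2}e_1v^T,\qquad A=3/\sqrt{\rho n}.
\]
Then $\|\Ls\|=1+o(1)$, $\mu\leq n^{2\alpha}$ and $b=3$. We show that GoDec behaves as though the truth were $L_\circ$.

We first sharpen the delocalization of $L_1$. Divide the matrices by $b$, use the notation from the proof of Lemma \ref{L:strong}(iv), and take $\eta=n^{\alpha/8-1}$. For $1\leq x\leq4$, Proposition \ref{P:law} gives $\|M\Lambda\|\leq1/2$. It also shows that the diagonal entries of $\cR_\Xi$ and the entries of $\cR_\Xi Q$ are $O(1)$. By the identity
\[
\cR_X=\cR_\Xi-\cR_\Xi Q\Lambda(I+M\Lambda)^{-1}Q^T\cR_\Xi,
\]
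the diagonal entries of $\cR_X$ are $O(1)$. Taking imaginary parts at $x=\sigma_1(X)$, we obtain
\[
\|U_1\|_\infty^2,\ \|V_1\|_\infty^2=O(\eta).
\]

Return to the original scale, and put $g=n^{\alpha/4-1}$, $\delta=n^{-1/20}$, $h=\sqrt g$ and $h_1=1$. The singular vectors of $L_\circ$ and $\Ls$ differ by $o(1)$. By Lemma \ref{L:strong}(i) and (iv), $L_1$ therefore satisfies (II) with $L_\circ$ in place of $\Ls$. Conditions (D1) and (D2) hold for $L_\circ$. With high probability, the first row has $pn\pm n^{2/3}$ positions outside $\Omega$.

We show by induction that (\ref{E:rec}), (D3) and (D4) hold relative to $L_\circ$, and that
\[
\|(L_t)_1\|\leq\|(L_1)_1\|=O(\sqrt\eta).
\]
Suppose that the recursion holds before time $t$ and that this inequality holds at time $t$. Theorem \ref{T:det} gives $\|L_t-L_\circ\|_\infty=O(g)$. The residual $X-L_t$ then has three scales:
\begin{itemize}
\item order $n^{-1/2}$ on $\Omega$;
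\item $(1+o(1))n^{\alpha-1}$ on the rest of the first row;
\item $O(g)=o(n^{\alpha-1})$ elsewhere.
\end{itemize}
So $\Omega_t$ consists of $\Omega$, the whole first row, and at most $3n^{2/3}$ further positions. In particular,
\[
X-S_t=L_\circ+\cP_{\Omega_t}(L_t-L_\circ).
\]
The further positions contribute a matrix $H_t$ that satisfies (D3). The part of the first row outside $\Omega$ contributes a matrix $G_t$ with $\|G_t\|\leq\|(L_t)_1\|=o(\sqrt g)$, which satisfies (D4).

The first row of $X-S_t$ is $(L_t)_1$. Hence $(L_{t+1})_1=(L_t)_1V_{t+1}V_{t+1}^T$, and its norm does not increase. This closes the induction. Since $\|(\Ls)_1\|=n^{\alpha-1/2}$, the first assertion follows.

For the second assertion, the added entries form a matrix $S'$ with $\|S'\|_F\leq n^{-9}$. The properties of $L_1$ used above were deduced from resolvent bounds with $\eta\geq1/n$ and from the location of $\sigma_1(X)$. Adding $S'$ changes these by $O(n^{-7})$. The three scales of the residual are unaffected, and $\cP_{\Omega_t^c}S'$ can be included in $G_t$.
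\end{IEEEproof}

\subsection*{D. Proof of Theorem \ref{T:gauss}}

Let $\cP_\cT(Y)=\Ps Y+Y\Pis-\Ps Y\Pis$ be the projection onto the tangent space $\cT$ at $\Ls$. We need an entrywise expansion of the truncated SVD.

\begin{lemma}\label{L:expand}
Let $L'=U'\Sigma'V'^T=\cP_r(\Ls+Y)$ with $\|Y\|\leq e=o(1)$. Suppose that
\[
\|Y\Vs\|_{2,\infty}=O(\sqrt\gamma\,e),\qquad\|Y(I-\Pis)V'\|_{2,\infty}=O(\sqrt\gamma\,e^2),
\]
and that the transposed estimates hold. Then $\|L'-\Ls-\cP_\cT Y\|_\infty=O(\gamma e^2)$.
\end{lemma}

\begin{IEEEproof}
Put $Z=\Ls+Y$, $\Pi'=V'V'^T$ and $F=Z-L'=Z(I-\Pi')$. Then
\[
L'-\Ls-\cP_\cT Y=-\cP_\cT F+(I-\Ps)L'(I-\Pis).
\]
The angles between the singular subspaces of $L'$ and $\Ls$ are $O(e)$. Hence
\[
F_i\Vs=(Z_i\Vs)\,\Vs^T(I-\Pi')\Vs-Y_i(I-\Pis)\Pi'\Vs
\]
has norm $O(\sqrt\gamma\,e^2)$, and the same holds for the rows of $F^T\Us$. Also $\|F\Vs\|=O(e^2)$, because $\|F\|\leq e$. Thus $\|\cP_\cT F\|_\infty=O(\gamma e^2)$.

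The rows of $(I-\Ps)U'=(I-\Ps)YV'\Sigma'^{-1}$ have norm $O(\sqrt\gamma\,e)$, and so do those of $(I-\Pis)V'$. This bounds the remaining term.
\end{IEEEproof}

We now prove Theorem \ref{T:gauss}. The notation $\tO$ hides fixed powers of $\log n$, and all probabilistic statements hold with high probability.

\begin{IEEEproof}
We have $B_l^TB_l=n(I+\tO(n^{-1/2}))$ for $l=1,2$. After the normalization $\|\Ls\|=1$, it follows that $\kappa\leq2$, $\gamma=O(\log n/n)$ and $b=O(n^{-\epsilon})$. Put
\[
F=\cP_\cT(\Ss),\qquad m_t=\rho^{t-1}A/\sqrt n.
\]
Let $T=O(\log n)$ be the first time with $\rho^{T-1}\leq n^{-5}$. We will show that
\begin{equation}\label{E:track}
\|E_t-\rho^{t-1}F\|_\infty\leq m_t\qquad(t\leq T).
\end{equation}

\emph{Step 1: the large entries of $F$.} Let $\bar U=B_1(B_1^TB_1)^{-1/2}$ and $\bar V=B_2(B_2^TB_2)^{-1/2}$. Let $u_i,v_j,x_i,y_j\in\mathbb R^r$ be the rows of $\sqrt n\,\bar U$, $\sqrt n\,\bar V$, $\Ss\bar V/A$ and $\Ss^T\bar U/A$, respectively. Since $\|\Ps\Ss\Pis\|_\infty=\tO(A/n)$, we have, uniformly in $i,j$,
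\[
F_{ij}/m_1=x_i\cdot v_j+u_i\cdot y_j+o(1).
\]
The $u_i$ and $v_j$ are uniformly within $o(1)$ of independent standard Gaussian vectors. Given $\Ls$ and $\Omega$, the $x_i$ are independent centered Gaussian vectors, with covariance $\rho I+o(1)$ by the mixing property. The same is true of the $y_j$. All these vectors have norm $O(\sqrt{\log n})$, so $\|F\|_\infty=O(m_1\log n)$.

We claim that there are constants $\vartheta>0$ and $0<c<1/2$ such that:
\begin{itemize}
\item[(F1)] at least $n^{7/4}$ positions outside $\Omega$ have $|F_{ij}|\geq4\vartheta m_1\log n$;
\item[(F2)] each row and column has at most $n^{1-c}$ entries with $|F_{ij}|\geq\vartheta m_1\log n$.
\end{itemize}
For (F1), let $\mathcal B$ be the unit ball centered at $\tau\sqrt{\log n}\,e_1$. Define
\[
I_0=\{i:\|u_i\|\leq1,\ x_i\in\mathcal B\},\qquad J_0=\{j:v_j\in\mathcal B\}.
\]
For a small constant $\tau$, the Gaussian density and Chernoff's bound give $|I_0|,|J_0|\geq n^{0.9}$. On $I_0\times J_0$ we have $F_{ij}=(\tau^2+o(1))m_1\log n$. This rectangle contains at least
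\[
p|I_0||J_0|-\|W\|\sqrt{|I_0||J_0|}\geq n^{7/4}
\]
positions outside $\Omega$. So (F1) holds with $\vartheta=\tau^2/5$.

For (F2), an entry of the stated size forces $\max\{\|v_j\|,\|y_j\|\}\geq c'\sqrt{\log n}$ for a constant $c'>0$. By Gaussian tail bounds and Markov's inequality, at most $n^{1-c}$ indices $j$ have this property. Columns are treated symmetrically.

\emph{Step 2: the linearized iteration.} Let $\cM=\cP_\cT\cP_\Omega$. We have $\|\cP_\cT(e_ie_j^T)\|_F^2\leq2\gamma$. As in \cite{CR}, Proposition \ref{P:conc}(b) shows that $\cM-\rho I$ has operator norm $\tO(n^{-1/2})$ on $\cT$ equipped with the Frobenius norm. For $j\leq T$, the self-adjoint operator $\cM^j-\rho^jI$ on $\cT$ thus has norm $\tO(n^{-1/2})\rho^j$.

For $Y\in\cT$ we have $\|Y\|_\infty\leq\sqrt{2\gamma}\|Y\|_F$. For every $Y$ we have $\|Y\|_F\leq n\|Y\|_\infty$ and $\|\cP_\cT Y\|_\infty=\tO(\|Y\|_\infty)$. Therefore, for all $Y$ and $j\leq T$,
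\begin{equation}\label{E:lin}
\|\cM^jY\|_\infty=\tO(\rho^j\|Y\|_\infty).
\end{equation}
Given $\Ls$ and $\Omega$, each entry of $(\cM^j-\rho^jI)F$ is a centered Gaussian variable with standard deviation $\tO(A\sqrt\gamma\,n^{-1/2}\rho^j)$. Hence
\begin{equation}\label{E:linF}
\|\cM^jF-\rho^jF\|_\infty=\tO(n^{-1/2})\,m_{j+1}\qquad(j\leq T).
\end{equation}

\emph{Step 3: proof of (\ref{E:track}).} By Lemmas \ref{L:weak} and \ref{L:expand} with $e=b\log n$,
\[
\|E_1-F\|_\infty=\tO(b)\,m_1.
\]
Suppose that (\ref{E:track}) holds up to time $t<T$. Then $\|E_t\|_\infty=O(m_t\log n)$. By (\ref{E:miss}), every missed outlier has $|\xi_{ij}|=O(\log n/\sqrt n)$. Each row and column contains $\tO(\sqrt n)$ such positions. As $k_0=0$, there are $\tO(n^{3/2})$ false positions in total.

By (F1) and (\ref{E:track}), some position outside $\Omega$ with residual at least $3\vartheta m_t\log n$ is therefore not selected. Every false position must have a residual at least this large, so by (\ref{E:track}) it is counted in (F2). Thus $\Delta_t$ has $O(n^{1-c})$ nonzero entries in each row and column, each of size $O(m_t\log n)$. The entries of $\Ps$ and $\Pis$ have modulus at most $\gamma$, so
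\[
\|\cP_\cT\Delta_t\|_\infty=\tO(n^{-c})\,m_t.
\]
Apply Lemma \ref{L:expand} to $Y=\cP_\Omega E_t+\Delta_t$, with $e=n\|Y\|_\infty=\tO(nm_t)=\tO(b)$. Its hypotheses hold because $\|Y\|_{\rm rc}\leq e/\sqrt n\leq\sqrt\gamma\,e$ and the subspace angles are $O(e)$. We obtain
\[
\|E_{t+1}-\cM E_t\|_\infty=\tO(n^{-c}+b)\,m_t.
\]
The same bound holds at all earlier times. Summing these errors with (\ref{E:lin}) and using (\ref{E:linF}), we get
\[
\|E_{t+1}-\rho^tF\|_\infty=\tO(n^{-c}+b)\,m_{t+1}\leq m_{t+1}.
\]
This proves (\ref{E:track}). In particular, $\|E_t\|\leq\rho^{t-1}\|F\|+nm_t=O(A\sqrt n\,\rho^t)$ for $t\leq T$.

\emph{Step 4: exact identification.} Let $a=n\|E_T\|_\infty=\tO(An^{-9/2})$. At time $T$, condition (III) holds with $g=\gamma$ and $\delta=n^{-1/20}$. The smallest outlier has modulus at least $An^{-3}$. By (\ref{E:miss}) and $k_0=0$, we have $\Omega_t=\Omega$ whenever $\|E_t\|_\infty<An^{-3}/2$.

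Theorem \ref{T:det}, applied inductively with $H_t=G_t=0$, therefore gives $\Omega_t=\Omega$ and $\|E_t\|=O(a\lambda^{t-T})$ for all $t\geq T$. Finally, $a=O(A\sqrt n\,\rho^T\log n)=O(A\sqrt n\,\lambda^T)$, which proves (\ref{E:rate}).
\end{IEEEproof}

\end{document}
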